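# Sharp overshoot limits for the MCLS, MCHS and MCPRP methods and an exponential lower bound for MCHS with nearly exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehamdia and Chaib proved descent and global convergence of three conjugate gradient methods (MCLS, MCHS and MCPRP) under the strong Wolfe line search. We determine how far the upper slope bound $\sigma_2$ of this search can be relaxed. For functions with Lipschitz gradient and bounded level set, descent and convergence are both guaranteed exactly when $(1-\varsigma)\sigma_2\le1$ for MCLS with parameter $\varsigma$, $\sigma_2\le1$ for MCHS, and $\sigma_2\le3/2$ for MCPRP. We then show that arbitrarily small overshoots can make MCHS exponentially slow. Suppose that the line search errors have independent, equally likely signs and are sufficiently small, depending on the problem. Then the worst-case expected number of MCHS iterations on strictly convex quadratics in $n$ variables is exactly $2^n-1$, against $n$ for exact searches. A diagonal quadratic with integer entries of $O(n^2)$ bits comes within one iteration of this value.

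*2020 Mathematics Subject Classification.* 90C30, 65K05, 65F10.

*Keywords.* Conjugate gradient method, Generalized Wolfe line search, Global convergence, Restart, Lower bound.

## 1. Introduction

Conjugate gradient (CG) methods are a standard tool for the large unconstrained problem
$$\min\{f(x):x\in\mathbb R^n\}.\tag{1.1}$$
With $g_k=\nabla f(x_k)$, they take the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{1.2}$$
We measure the accuracy of a step by
$$\eta_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k},$$
and say that the step *overshoots* if $\eta_k>0$. The generalized Wolfe conditions are
$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{1.3}$$
$$-\sigma_1\le\eta_k\le\sigma_2,\tag{1.4}$$
where $0<\delta<\sigma_1<1$ and $0\le\sigma_2<\infty$. The strong Wolfe line search is the case $\sigma_1=\sigma_2=\sigma$.

The admissible overshoot depends on the formula for $\beta_k$. Dai and Yuan [4] proved that the Fletcher–Reeves method converges if $\sigma_1+\sigma_2\le1$, and that this condition cannot be relaxed. Their own method [5] needs no bound on $\sigma_2$. Mehamdia and Chaib [10] introduced the MCLS, MCHS and MCPRP methods. They proved descent and $\liminf\|g_k\|=0$ under the strong Wolfe line search, with $\sigma<1$ for the first two methods and $\sigma<1/2$ for the third.

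We shall see that MCHS nearly restarts after every small overshoot. Restarted CG on quadratics was studied for a fixed restart length by Akaike [1] and Forsythe [8], and more recently in [3, 7]. Pronzato, Wynn and Zhigljavsky [11] observed that switching between lengths can improve the rate considerably. Vecharynski and Langou [12] constructed slow examples for GMRES with variable lengths, but those lengths must be known in advance and have sum less than $n$. For MCHS we need one positive definite example that is slow for all restart patterns with lengths below $n$, and for far more than $n$ steps.

This paper has two goals. The first is to establish the following table, for functions satisfying Assumptions 3.1 and 3.2 below. The conditions are necessary already for $C^\infty$ functions of two variables, whatever $\delta$ and $\sigma_1$ are.

| Method | Descent is guaranteed exactly when | Every infinite descent run has $\liminf\lVert g_k\rVert=0$ exactly when |
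|---|---|---|
| MCLS | $(1-\varsigma)\sigma_2\le1$ | always (for finite $\sigma_2$) |
| MCHS | $\sigma_2<(1+\sqrt5)/2$ | $\sigma_2\le1$ |
| MCPRP | $\sigma_2\le3/2$ | $\sigma_2\le2$ |

Thus the restriction $\sigma<1/2$ in [10] can be dropped for MCPRP, while MCHS has no room beyond $\sigma_2=1$.

The second goal is to find the worst-case cost of MCHS on quadratics as the line search errors tend to zero. In every dimension $n\ge2$ we give a quadratic on which, within any prescribed horizon, MCHS makes almost no progress until $n-1$ consecutive steps fail to overshoot. For independent, equally likely signs this gives $2^n-1$ expected iterations. Like the Klee–Minty cube [9], the example has geometrically growing coefficients.

Section 2 recalls the methods and treats descent, and Section 3 treats convergence. Section 4 proves a lower bound for restarted CG, which Section 5 applies to MCHS. A short conclusion follows.

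## 2. The methods and their descent limits

Let $\theta_k$ be the angle between $g_{k+1}$ and $d_k$, and $\xi_k$ the angle between $g_{k+1}$ and $g_k$. Put $m_k=1-|\cos\theta_k\cos\xi_k|\in[0,1]$. The formulas of [10] can be written as
$$\beta_k^{MCLS}=\frac{m_k\|g_{k+1}\|^2}{-g_k^Td_k+\varsigma\|g_{k+1}\|\|d_k\|},\qquad\varsigma>0,\tag{2.1}$$
$$\beta_k^{MCHS}=\frac{\tau_km_k\|g_{k+1}\|^2}{(1+\eta_k)(-g_k^Td_k)},\qquad\tau_k=\begin{cases}\eta_k&\text{if }\eta_k>0,\\1&\text{otherwise,}\end{cases}\tag{2.2}$$
$$\beta_k^{MCPRP}=(1-|\eta_k|)\frac{m_k}{\rho_k}\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\tag{2.3}$$
where $\rho_k=1-\min\{0,\mu\cos\theta_k\cos\xi_k\}\ge1$ and $\mu\ge1$.

### 2.1. Algorithms

A *run* is a sequence generated by (1.2) and one of these formulas, with steps $\alpha_k>0$ satisfying (1.3) and (1.4). It stops if $g_k=0$. It *breaks down* if $g_k\ne0$ and $g_k^Td_k\ge0$. We write
$$r_k=-g_k^Td_k/\|g_k\|^2,$$
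so that $r_0=1$ and descent means $r_k>0$.

The next lemma lets us build finite runs by prescribing their gradients.

**Lemma 2.1.** Let $g_0,\dots,g_K\in\mathbb R^2$ be nonzero, and let the $d_k$ be given by one of the three methods. Suppose that $r_k>0$ and (1.4) holds for $k<K$. Then these vectors occur in a run on a $C^\infty$ function with bounded level sets.

**Proof.** Choose $\alpha_k>0$ successively so that the $x_k$ are distinct. Put $f_0=0$ and $f_{k+1}=f_k+\alpha_kg_k^Td_k$. Using smooth cutoffs in disjoint discs, modify $\|x\|^2$ so that it equals $f_k+g_k^T(x-x_k)$ near each $x_k$. Then (1.3) holds. □

The examples of this section are *orthogonal runs*, that is, planar runs with $g_{k+1}\perp g_k$. They have $m_k=\rho_k=1$, $\eta_0=0$ and $\beta_0>0$. If $\beta_{k-1}\ne0$, then
$$g_{k-1}^Td_k=\beta_{k-1}g_{k-1}^Td_{k-1}\ne0.$$
So $\eta_k$ can be given any nonzero value by taking for $g_{k+1}$ a suitable multiple of $g_{k-1}$.

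### 2.2. The descent direction

In the next three theorems, sufficiency holds for every differentiable $f$, and necessity is shown with Lemma 2.1. We begin with MCLS.

**Theorem 2.1.** No MCLS run breaks down if and only if $(1-\varsigma)\sigma_2\le1$.

**Proof.** Let $(1-\varsigma)\sigma_2\le1$. If $\eta_k\le0$, then $r_{k+1}\ge1$. If $\eta_k>0$, put $a_k=\cos\theta_k\in(0,1]$. By (2.1),
$$r_{k+1}=1-\frac{m_k}{1/\eta_k+\varsigma/a_k}.$$
The denominator is at least $1/\sigma_2+\varsigma\ge1$, and it exceeds $1$ if $a_k<1$. If $a_k=1$, then $g_{k+1}$ is parallel to $d_k$, so $\cos\xi_k\ne0$ and $m_k<1$. In both cases $r_{k+1}>0$.

Conversely, let $(1-\varsigma)\sigma_2>1$, so that $\nu=1-1/\sigma_2>\varsigma$. Take an orthogonal run with $\eta_k=\sigma_2$ for $k\ge1$. Then $a_k$ is the sine of the angle between $d_k$ and $-g_k$. Up to a positive factor, $d_{k+1}$ has component $\varsigma-\nu a_k$ along $-g_{k+1}$ and a perpendicular component of length $(1-a_k^2)^{1/2}$. If no breakdown occurs, then $a_k<\varsigma/\nu$ for all $k\ge1$, and
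$$a_{k+1}=F(a_k),\qquad F(a)=\left(\frac{1-a^2}{1-a^2+(\varsigma-\nu a)^2}\right)^{1/2}.$$
On $[0,\varsigma/\nu]$ the function $F$ is continuous, and $F(a)>a$ is equivalent to $\varsigma a+(1-\nu)a^2<1$. This holds because $\varsigma+1-\nu<1$. So $a_k$ increases to a fixed point of $F$ in an interval that contains none, a contradiction. □

For MCHS the limit is the golden ratio $\varphi=(1+\sqrt5)/2$.

**Theorem 2.2.** No MCHS run breaks down if and only if $\sigma_2<\varphi$.

**Proof.** By (2.2),
$$r_{k+1}=1-\frac{\tau_km_k\eta_k}{1+\eta_k}.\tag{2.4}$$
This is at least $1$ if $\eta_k\le0$. It is at least $1-\eta_k^2/(1+\eta_k)>0$ if $0<\eta_k<\varphi$. If $\sigma_2\ge\varphi$, an orthogonal run with $\eta_1=\sigma_2$ has $r_2\le0$. □

The last theorem of this section enlarges the range $\sigma<1/2$ of [10, Theorem 2.3].

**Theorem 2.3.** No MCPRP run breaks down if and only if $\sigma_2\le3/2$. If $\sigma_2\le1$, then $2/3<r_k<4/3$ for all $k$.

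**Proof.** By (2.3),
$$r_{k+1}=1-\eta_k(1-|\eta_k|)\frac{m_k}{\rho_k}\,r_k.\tag{2.5}$$
For $-1<\eta\le3/2$ we have $-3/4\le\eta(1-|\eta|)\le1/4$, so $0<r_k<4$ by induction. For $|\eta|\le1$ we have $|\eta|(1-|\eta|)\le1/4$, which gives $2/3<r_k<4/3$ in the same way.

If $\sigma_2>3/2$, take an orthogonal run with $\eta_k=\sigma_2$ for $k\ge1$. Then $r_{k+1}=1+\sigma_2(\sigma_2-1)r_k$ with $\sigma_2(\sigma_2-1)>3/4$, so $r_K>4$ for some $K$. At that index choose $\eta_K=1/2$ instead. Then $r_{K+1}=1-r_K/4<0$. □

## 3. Convergence analysis

We keep the hypotheses of [10].

**Assumption 3.1.** The set $\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.2.** The gradient of $f$ exists and is Lipschitz continuous on an open convex neighborhood of this set.

We use the condition of Zoutendijk [13] in the following form.

**Lemma 3.1.** Under Assumptions 3.1 and 3.2, every infinite run satisfies $\sum z_k^2<\infty$, where $z_k=-g_k^Td_k/\|d_k\|$.

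Squaring $d_{k+1}+g_{k+1}=\beta_kd_k$ gives
$$\|d_{k+1}\|^2=\beta_k^2\|d_k\|^2+(2r_{k+1}-1)\|g_{k+1}\|^2.\tag{3.1}$$

We first prove the positive results. Case (ii) uses the argument of [5, 10], and case (iii) uses a summation technique of Dai and Yuan [4, 6].

**Theorem 3.1.** Let Assumptions 3.1 and 3.2 hold. An infinite run satisfies $\liminf\|g_k\|=0$ in each of the following cases:

(i) MCLS with any finite $\sigma_2$;

(ii) MCHS with $\sigma_2\le1$;

(iii) MCPRP with $\sigma_2\le2$.

**Proof.** Suppose that $\|g_k\|\ge\gamma>0$ for all $k$.

(i) Since $z_k\to0$, we have $|\cos\theta_k|=|\eta_k|z_k/\|g_{k+1}\|\to0$. By (2.1), $\beta_k\|d_k\|\le\|g_{k+1}\|/\varsigma$. Hence $|r_{k+1}-1|\le|\cos\theta_k|/\varsigma\to0$ and $z_k\ge r_k\gamma/(1+1/\varsigma)$. This contradicts $z_k\to0$.

(ii) Since $\tau_km_k\le1$, (2.2) and (2.4) give
$$\beta_k\frac{g_k^Td_k}{g_{k+1}^Td_{k+1}}=\frac{\tau_km_k}{1+\eta_k-\tau_km_k\eta_k}\in[0,1].$$
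Divide (3.1) by $(g_{k+1}^Td_{k+1})^2$ and use $2r-1\le r^2$. We obtain $z_{k+1}^{-2}\le z_k^{-2}+\gamma^{-2}$, so $\sum z_k^2=\infty$. This contradicts Lemma 3.1.

(iii) Here $|\beta_k|\le\|g_{k+1}\|^2/\|g_k\|^2$. Put $R_k=r_0+\dots+r_k$. By (3.1), $\|d_k\|^2/\|g_k\|^4\le2R_k/\gamma^2$. Hence
$$z_k\ge\frac{\gamma\,r_k}{\sqrt{2R_k}}\ge\frac{\gamma}{\sqrt2}\left(\sqrt{R_k}-\sqrt{R_{k-1}}\right).$$
The partial sums of a square-summable sequence are $o(\sqrt k)$, so $R_k=o(k)$. But (2.5) gives $r_{k+1}+r_k/4\ge1$, so $R_k\ge k/2$, a contradiction. □

The next theorem shows that the bounds in (ii) and (iii) are sharp. Its mechanism, a direction that grows geometrically while the gradient barely moves, is familiar from the counterexamples of Dai and Yuan [4].

**Theorem 3.2.** Consider MCHS with $\sigma_2>1$, or MCPRP with $\sigma_2>2$. There are a $C^\infty$ function on $\mathbb R^2$ with bounded level sets and an infinite run on it with $\inf r_k>0$ that converges to a nonstationary point. For MCHS the function can be taken convex.

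**Proof.** *Step 1: the gradients.* For MCHS fix $1<\eta<\min\{\sigma_2,\varphi\}$ and put $\eta_k=\eta$ for $k\ge1$. For MCPRP put $\eta_k=\eta=\sigma_2$ for odd $k$, and $\eta_k=0$ for even $k$. By (2.4) and (2.5), the $r_k$ will lie between positive constants that depend only on $\eta$.

For large $D$ take $g_0=(-1/D,0)$ and $g_1=(0,1)$. Then $\eta_0=0$ and $d_1=(D,-1)$. Let $D_k$ be the first coordinate of $d_k$, and set $g_k=(p_k,1)$ for $k\ge1$. The prescribed $\eta_k$ is obtained by choosing
$$p_{k+1}=p_k+\frac{(1+\eta_k)r_k(1+p_k^2)}{D_k},\qquad\text{and then}\qquad D_{k+1}=\beta_kD_k-p_{k+1}.\tag{3.2}$$

Define limiting coefficients as follows. For MCHS, $\bar\beta_1=\eta/(1+\eta)$, and $\bar\beta_k=\eta/(1+\eta-\eta^2)>1$ for $k\ge2$. For MCPRP, $\bar\beta_k=1-\eta<-1$ for odd $k$, and $\bar\beta_k=1$ for even $k$. In both cases there are $c>0$ and $\lambda>1$ with $|\bar\beta_1\cdots\bar\beta_{k-1}|\ge c\lambda^{2(k-1)}$ for all $k\ge1$.

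We claim that, for large $D$ and all $k\ge1$,
$$|p_{k+1}|\le1,\qquad D_{k+1}/(\bar\beta_kD_k)\ge1/\lambda.$$
Suppose this holds for the indices below $k$. For $1\le j\le k$ we then have $|D_j|\ge cD\lambda^{j-1}$, and so
$$p_{j+1}-p_j=O(\lambda^{-j}/D),\qquad p_{j+1}=O(1/D),\qquad\cos\theta_j=O(1/D),$$
with constants independent of $j$, $k$ and $D$. Thus $m_j$ and $\rho_j$ are $1+O(1/D)$. Formulas (2.2)–(2.4) give $\beta_k=\bar\beta_k+O(1/D)$, and (3.2) gives $D_{k+1}/D_k=\bar\beta_k+O(1/D)$. This proves the claim.

Consequently $p_k$ converges geometrically to some $p_\infty$. For MCHS all $D_k$ are positive and $p_k$ increases. For MCPRP the signs of $D_1,D_2,\dots$ repeat the block $+,-,-,+$.

*Step 2: the points.* Let the first coordinate of $x_k$ be $a_k=-1/\pi(k)$ for $k\ge1$. For MCHS, $\pi$ is the identity. For MCPRP, $\pi$ exchanges $4j+2$ with $4j+4$ for each $j\ge0$ and fixes the odd numbers. Then $\alpha_k=(a_{k+1}-a_k)/D_k>0$. With $x_1=(-1,0)$, this defines all $x_k$ for $k\ge1$, and
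$$-\alpha_kg_k^Td_k=\frac{(a_{k+1}-a_k)(p_{k+1}-p_k)}{1+\eta_k}.\tag{3.3}$$
The increments $\alpha_kg_k^Td_k-p_k(a_{k+1}-a_k)$ of the second coordinate are summable, so $x_k$ converges.

*Step 3: the function.* We construct $F(a,b)=b+\psi(a)$ with $\psi'(a_k)=p_k$. For such a function,
$$F(x_{k+1})-F(x_k)=\alpha_kg_k^Td_k+\big[\psi(a_{k+1})-\psi(a_k)-p_k(a_{k+1}-a_k)\big].\tag{3.4}$$

For MCHS, take a smooth nondecreasing $H$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$, with $\int_0^1H\le(1-\delta)/(1+\eta)$. Put
$$\psi'(a)=p_k+(p_{k+1}-p_k)H\left(\frac{a-a_k}{a_{k+1}-a_k}\right)\quad\text{on }[a_k,a_{k+1}],$$
with $\psi'=0$ for $a\le-1$ and $\psi'=p_\infty$ for $a\ge0$. Then $\psi$ is convex, and (3.3) and (3.4) give (1.3).

For MCPRP, put $e_k=-\sum_{j\ge k}(p_j-p_\infty)(a_{j+1}-a_j)$ and
$$\psi(a)=p_\infty a+\sum_{k\ge1}\big(e_k+(p_k-p_\infty)(a-a_k)\big)\chi_k(a).$$
Here the $\chi_k$ are rescaled copies of one smooth cutoff, equal to $1$ near $a_k$, with disjoint supports of length proportional to $k^{-2}$. The bracket in (3.4) vanishes, so (1.3) holds.

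In both cases the coefficients decay geometrically while the intervals shrink only polynomially. Hence $\psi$ is $C^\infty$, also at $0$.

*Step 4: the first step.* Put $x_0=x_1-(\ell,0)$, $\alpha_0=\ell D$ and
$$G(x)=F(x_1)+\delta\ell/D+g_0^T(x-x_0).$$
A function that equals $G$ near $x_0$ and $F$ near the other iterates produces the required run. For MCPRP take $\ell=1$ and use a cutoff near $x_0$.

For MCHS we have $G(x_0)>F(x_0)$. For large $\ell$ we also have
$$\sup_{k\ge1}G(x_k)=F(x_1)-(1-\delta)\ell/D<\inf_{k\ge1}F(x_k).$$
So we may take $\frac12\big(F+G+h(F-G)\big)$, where $h$ is smooth and convex and equals $|t|$ outside a small interval around $0$. This function is convex, because $u+v+h(u-v)$ is convex and nondecreasing in $u$ and in $v$.

Finally, add a smooth convex function of quadratic growth that vanishes on a disc containing all iterates. The level sets become bounded, and $g_k\to(p_\infty,1)\ne0$. □

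## 4. A lower bound for restarted iterations

We now consider the quadratic
$$f(x)=\tfrac12x^TAx+\mathbf 1^Tx,\qquad A=\operatorname{diag}(1,M,\dots,M^{n-1}),\qquad x_0=0,\tag{4.1}$$
where $\mathbf 1=(1,\dots,1)^T$. Its condition number is $\kappa=M^{n-1}$. Throughout this section, $n\ge2$ and $N\ge1$ are integers and
$$M\ge100\,n^24^nN.\tag{4.2}$$
A *cycle of length $s$* consists of $s$ steps of linear CG with exact line search, starting along the negative gradient.

Following [1, 8], we track the squared components of the gradient. Fix nodes $0=t_0<t_1<\dots<t_p$. A *state* is a positive vector $w=(w_0,\dots,w_p)$, taken up to a positive factor.

For $0\le s\le p$, let $P_{s,w}$ be the orthogonal polynomial of degree $s$ for the weights $w_i$ at the nodes $t_i$. Its zeros are simple and lie in $(0,t_p)$, and we normalize it by $P_{s,w}(0)=1$. Write $wP^2$ for the vector with entries $w_iP(t_i)^2$, and put
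$$\Phi_sw=wP_{s,w}^2,\qquad S_w(z)=\sum_i\frac{w_i}{z-t_i},\qquad\omega(z)=\prod_i(z-t_i),\qquad c_i=\left|\frac{\omega'(0)}{\omega'(t_i)}\right|.$$
The distance between two states is
$$\operatorname{dist}(w,v)=\max_i\log(w_i/v_i)-\min_i\log(w_i/v_i).$$

We need three classical facts. Part (c) is the reversal of a Jacobi matrix [2], and its case $s=p$ is due to Forsythe [8].

**Lemma 4.1.** (a) Let $P$ have degree $s\le p$, with $P(0)=1$ and $s$ distinct real zeros, none of them a node. Then $P=P_{s,w}$ if and only if $S_{wP^2}$ vanishes at every zero of $P$.

(b) For a state $v$, the function $S_v$ has $p$ zeros $\zeta_j$, all positive, and
$$\sum_j\frac1{\zeta_j}=\sum_{i\ge1}\frac{1+v_i/v_0}{t_i}.$$

(c) The map $\Phi_p$ replaces $w_i/w_0$ by $c_i^2w_0/w_i$, so it is an isometric involution. Moreover $\Phi_s\Phi_p=\Phi_{p-s}$ for $1\le s\le p$.

**Proof.** (a) As $\zeta$ ranges over the zeros of $P$, the polynomials $P(t)/(t-\zeta)$ form a basis of the polynomials of degree less than $s$. Their inner products with $P$ are $-S_{wP^2}(\zeta)$.

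(b) There is one zero between each two consecutive nodes. Now differentiate at $0$ the identity
$$zS_v(z)/v_0=\prod_j(1-z/\zeta_j)\Big/\prod_{i\ge1}(1-z/t_i).$$

(c) Up to a factor, $(1/\omega'(t_i))_i$ is the only vector that annihilates the polynomials of degree less than $p$. So $w_iP_{p,w}(t_i)$ is proportional to $1/\omega'(t_i)$, which gives the first assertion.

Let $y_j$ be the unit vector along $(\sqrt{w_i}P_{j,w}(t_i))_i$. Its squared entries form $\Phi_jw$. In the orthonormal basis $y_0,\dots,y_p$, the matrix $J=\operatorname{diag}(t_i)$ is tridiagonal with nonzero off-diagonal entries. Hence orthonormalizing $y_p,Jy_p,J^2y_p,\dots$ gives $\pm y_p,\pm y_{p-1},\dots$, which is the second assertion. □

To allow for errors, we use chains. A *chain* is a finite sequence of moves, each applied to a state. A move is either a *cycle* $w\mapsto\Phi_sw$ with $1\le s\le p$, or a *jump* to another state, whose size is the distance covered. A priori the last vector of a chain could have a zero entry. The main lemma excludes this.

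**Lemma 4.2.** Let $1\le p\le n-1$, and let $t_{i+1}\ge Mt_i$ for $1\le i<p$. Consider a chain whose initial state satisfies
$$\frac1n\le\frac{w_i}{w_0+\dots+w_{i-1}}\le1\qquad(1\le i\le p).\tag{4.3}$$
Suppose that it has at most $N$ cycles, and that its jumps have total size at most $b_p=1-(p-1)/n$. Then its last vector satisfies
$$\frac{c_i^2}{K_p}\le\frac{w_i}{w_0}\le K_p\qquad(1\le i\le p),\qquad\text{where }K_p=4^pn.\tag{4.4}$$

**Proof.** We use induction on $p$. For $p=1$ we have $c_1=1$, and a cycle inverts $w_1/w_0$. So $|\log(w_1/w_0)|\le1+\log n$, and (4.4) holds. Now let $p\ge2$.

*Step 1: removing the cycles of length $p$.* By Lemma 4.1(c), a cycle of length $p$ followed by a jump can be replaced by a jump of the same size followed by a cycle of length $p$. A cycle of length $p$ followed by one of length $s$ can be replaced by one of length $p-s$, or deleted if $s=p$.

These replacements preserve the ends of the chain and the total jump size, and they do not increase the number of cycles. After finitely many of them, a cycle of length $p$ can occur only as the last move. Since (4.4) is invariant under $\Phi_p$, we may assume that all cycles have length at most $p-1$.

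*Step 2: merging the two smallest nodes.* Consider the reduced nodes $t_0,t_2,\dots,t_p$, and put
$$\bar w=(w_0+w_1,w_2,\dots,w_p).$$
The map $w\mapsto\bar w$ preserves (4.3) and does not increase distances. Let $\gamma=1/(5nN)$. We claim that after $j$ cycles and jumps of total size $b$:

1. $w$ is positive, and $\log(w_1/w_0)$ is within $b+5\gamma j$ of its initial value;
2. $\bar w$ is reached from the reduced initial state by a chain with $j$ cycles and total jump size at most $b+5\gamma j$.

Note that $b+5\gamma N\le b_{p-1}\le1$. Jumps clearly preserve the claim. Consider then a further cycle, of length $s\le p-1$, applied to $w$.

For $|h|\le\gamma$ define $\zeta\in(0,t_1)$ by $(t_1-\zeta)/\zeta=e^hw_1/w_0$. Define a reduced state $u$ by
$$u_i=w_i\,\frac{t_i-t_1}{t_i-\zeta}\qquad(i\ne1).$$
Then $u_0=w_0+e^hw_1$, and $1-1/M\le u_i/w_i\le1$ for $i\ge2$. So $\operatorname{dist}(u,\bar w)\le2\gamma$.

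Let $P=P_{s,u}$ and $v=uP^2$, both for the reduced nodes. The induction hypothesis on $p$ applies to the reduced chain extended by $\bar w\mapsto u\mapsto v$. It shows that $v$ is positive and $v_i\le K_{p-1}v_0$.

By Lemma 4.1(a), the zeros of $P$ are zeros of $S_v$. Also $\sum_{i\ge2}t_1/(t_i-t_1)\le2/M$, and $4K_{p-1}/M\le\gamma/4$ by (4.2). Lemma 4.1(b) and the definition of $S_v$ therefore give
$$1-\frac\gamma4\le P(t_1)\le1,\qquad1-\frac\gamma4\le\frac{t_1S_v(t_1)}{v_0}\le1.\tag{4.5}$$
Hence the continuous function
$$Q(h)=\frac{t_1S_v(t_1)}{v_0P(t_1)^2}$$
satisfies $|\log Q(h)|\le\gamma$. By the intermediate value theorem we can fix $h\in[-\gamma,\gamma]$ with $e^hQ(h)=1$.

For this $h$, consider the rational function
$$S_v(z)\,\frac{z-\zeta}{z-t_1}.$$
It vanishes at infinity and has simple poles at the original nodes. For $i\ne1$ its residue at $t_i$ is $w_iP(t_i)^2$, by the definition of $u$. Since $v_0=w_0t_1/\zeta$, its residue at $t_1$ is
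$$S_v(t_1)(t_1-\zeta)=Q(h)P(t_1)^2w_0\frac{t_1-\zeta}{\zeta}=w_1P(t_1)^2.$$
So this function is $S_{w'}$, where $w'=wP^2$ is positive. It vanishes at the zeros of $P$. By Lemma 4.1(a), $w'=\Phi_sw$.

The ratio $w_1/w_0$ has been multiplied by $P(t_1)^2\in[e^{-\gamma},1]$. Each ratio $\bar w'_i/v_i$ lies in $[e^{-2\gamma},e^\gamma]$, so $\operatorname{dist}(v,\bar w')\le3\gamma$. The moves $\bar w\mapsto u\mapsto v\mapsto\bar w'$ thus consist of one cycle and jumps of total size at most $5\gamma$. This proves the claim.

*Step 3: the bounds.* At the end of the chain, $1/(en)\le w_1/w_0\le e$. Since $c_1^2=\prod_{i\ge2}t_i^2/(t_i-t_1)^2\le2$, (4.4) holds for $i=1$.

For $i\ge2$, the constants of the reduced nodes are $\bar c_i=c_i(t_i-t_1)/t_1\ge c_i$. The induction hypothesis, applied to $\bar w$, gives
$$\frac{c_i^2}{K_{p-1}}\le\frac{w_i}{w_0+w_1}\le\frac{w_i}{w_0}\le(1+e)K_{p-1}\le K_p.\qquad\square$$

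We can now state the lower bound. The restart lengths may be chosen adaptively, at random, or with full knowledge of the problem.

**Theorem 4.1.** Let (4.2) hold. After at most $N$ cycles on (4.1), of arbitrary lengths less than $n$, the first component of the gradient is at least $e^{-1/200}$.

**Proof.** Take $p=n-1$ and $t_i=M^i-1$, and let $w$ consist of the squared components of the gradient. The initial state $\mathbf 1$ satisfies (4.3). A cycle of length $s$ multiplies the gradient by $P(A-I)/P(-1)$ with $P=P_{s,w}$, so it acts on states as $\Phi_s$.

Apply Lemma 4.2, with $b_{n-1}=2/n$. Distances between nodes lie in $[1,\kappa]$, and $K_{n-1}\le\kappa$. So every state reached satisfies
$$\kappa^{-2n}\le w_i/w_0\le\kappa.\tag{4.6}$$
By Lemma 4.1(a) and (b), the reciprocals of the zeros of $P$ sum to at most $4K_{n-1}/M\le1/(200N)$. So each cycle multiplies the first component by
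$$1/P(-1)\in\big[e^{-1/(200N)},1\big].\tag{4.7}$$
The theorem follows. □

**Remark 4.1.** The proof shows that (4.6) and (4.7) hold along every chain from $\mathbf 1$ with at most $N$ cycles and total jump size at most $2/n$.

For fixed $n$, the theorem says that $\Omega(M)$ cycles are needed to halve $f-\min f$. This order is exact. Comparison with the polynomial $\prod_{i\ge1}(1-\lambda/M^i)$ shows that a cycle of length $n-1$ multiplies $f-\min f$ by at most $(1-1/M)^2$.

## 5. Application to the MCHS method

On a strictly convex quadratic with Hessian $A$, the number $\eta_k$ is the relative error of the step:
$$\alpha_k=(1+\eta_k)\frac{-g_k^Td_k}{d_k^TAd_k}.$$
Condition (1.3) becomes $\eta_k\le1-2\delta$. So for $\delta<\sigma\le1/3$, the strong Wolfe steps are exactly those with $|\eta_k|\le\sigma$. We regard $(\eta_k)$ as an infinite sequence, even if the run stops.

One MCHS step is
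$$g_{k+1}=g_k+\alpha_kAd_k,\qquad\beta_k=\frac{\tau_k}{1+\eta_k}\left(\frac{\|g_{k+1}\|^2}{-g_k^Td_k}-|\eta_k|\frac{|g_{k+1}^Tg_k|}{\|g_k\|\|d_k\|}\right).\tag{5.1}$$
As $\eta_k\uparrow0$, this tends to a step of linear CG. As $\eta_k\downarrow0$, it tends to an exact step followed by a restart, since $\tau_k\to0$. We call these the *limit steps*, and we divide a run into cycles that end at the overshooting steps.

The first time at which a cycle has completed $n$ steps is
$$k^*=\min\{k\ge n:\ \eta_{k-n},\dots,\eta_{k-2}\le0\},$$
with $k^*=\infty$ if there is no such $k$. Let $k_\varepsilon$ be the first $k$ with
$$f(x_k)-\min f\le\varepsilon\,(f(x_0)-\min f).$$
The next theorem shows that $k^*$ is the exact worst case for every sign pattern.

**Theorem 5.1.** Let $n\ge2$ and $0<\varepsilon\le0.9$, and run MCHS with $|\eta_k|\le\sigma$ for all $k$.

(i) For every strictly convex quadratic on $\mathbb R^n$ and every $x_0$, there is $\sigma_0>0$ such that $k_\varepsilon\le k^*$ for all runs with $\sigma\le\sigma_0$.

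(ii) There is an absolute constant $C_0$ with the following property. On the quadratic (4.1), with (4.2) and $\sigma\le\kappa^{-C_0n}$, all runs satisfy $k_\varepsilon\ge\min\{k^*,N\}$.

**Proof.** (i) We may assume that $g_0\ne0$. Consider the run made of limit steps with the same sign pattern. It is restarted linear CG, so it reaches the minimizer by time $k^*$. Each of its steps decreases $f$ at least as much as an exact steepest descent step. Hence its relative error falls strictly below $\varepsilon$ at a first index $k\le\min\{k^*,K\}$, where $K$ does not depend on the pattern.

Before that index its gradients are nonzero, so the denominators in (5.1) are nonzero. There are finitely many patterns of length $K$, and the assertion follows by continuity.

(ii) We first estimate one step. Let $(\hat g,\hat d)$ satisfy
$$\tfrac14\le\|\hat g\|^2=-\hat g^T\hat d,\qquad\|\hat d\|\le\kappa^2.\tag{5.2}$$
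Let $(g_k,d_k)$ be within distance $\Delta$ of this pair. There is an absolute constant $C$ such that, if $\Delta+\sigma\le\kappa^{-C}$, then:

- $(g_{k+1},d_{k+1})$ is within $\kappa^C(\Delta+\sigma)$ of the result of the corresponding limit step from $(\hat g,\hat d)$;
- if $\eta_k>0$, then $\|d_{k+1}+g_{k+1}\|\le\kappa^C\sigma$.

Indeed, for each sign of $\eta_k$, the step consists of a fixed number of sums, products, norms, absolute values and quotients. All quantities are bounded by fixed powers of $\kappa$, and all denominators are at least $1/8$. The second assertion uses $\tau_k\le\sigma$.

We now argue by induction over the cycles, for iterates with $k<\min\{k^*,N\}$. These involve at most $N$ cycles, each with at most $n-1$ steps. Suppose that after $j$ complete cycles:

1. $\|d_k+g_k\|\le\kappa^C\sigma$;
2. the first component of $g_k$ lies in $[0.99,1.01]$;
3. the state of $g_k$ is reached from $\mathbf 1$ by a chain with $j$ cycles and total jump size at most $5j\kappa^{-2}$.

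This is true for $j=0$, and $5N\kappa^{-2}\le2/n$. Compare the next cycle with exact CG started at $x_k$.

By Remark 4.1, the exact gradients $\hat g$ in the first $n-1$ steps satisfy (4.6) and have first component in $[1/2,2]$. So all their components have modulus at least $\kappa^{-n}/2$, and $\|\hat g\|\le\kappa$. Conjugacy gives $\|\hat d\|^2\le\hat d^TA\hat d\le\hat g^TA\hat g\le\kappa^3$, so (5.2) holds.

By the one-step estimate, the two runs differ by at most $(2\kappa^C)^n\sigma$ throughout the cycle. Choose $C_0$ so that this is at most $\frac12\min\{\kappa^{-C},\kappa^{-n-2}\}$. Then every component of the MCHS gradient agrees with the exact one up to relative error $\kappa^{-2}$. This amounts to a jump of size at most $5\kappa^{-2}$.

By (4.7), the first component of every gradient obtained so far lies between $e^{-1/200}(1-\kappa^{-2})^N$ and $(1+\kappa^{-2})^N$, hence in $[0.99,1.01]$. The overshoot that ends the cycle restores condition 1. This completes the induction.

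Finally, $f(x_k)-\min f=\frac12g_k^TA^{-1}g_k$. For all the iterates considered, the relative error is therefore at least $0.99^2(1-1/M)>0.9$. □

An interpolating line search is exact on a quadratic apart from rounding, so it is natural to model the sign of its error as random.

**Theorem 5.2.** Let $n\ge2$ and $0<\varepsilon\le0.9$. Suppose that $|\eta_k|\le\sigma$, and that the events $\{\eta_k\le0\}$ are independent, each with probability $q\in(0,1]$. Then MCHS satisfies
$$\sup_{f,\,x_0}\ \limsup_{\sigma\to0}\ \mathbb E\,k_\varepsilon=1+q^{-1}+\dots+q^{-(n-1)},$$
where $f$ ranges over the strictly convex quadratics on $\mathbb R^n$.

For $q=1/2$ this value is $2^n-1$. In that case the quadratic (4.1) with $M=100\,n^216^n$ has $\mathbb E\,k_\varepsilon\ge2^n-2$ whenever $\sigma\le\kappa^{-C_0n}$.

**Proof.** The variable $k^*-1$ is the waiting time for $n-1$ consecutive successes. The mean waiting time $W_j$ for $j$ consecutive successes satisfies $W_0=0$ and $W_j=(W_{j-1}+1)/q$. Hence $\mathbb E\,k^*=\sum_{j=0}^{n-1}q^{-j}$.

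Theorem 5.1(i) gives the upper bound. Theorem 5.1(ii) gives the lower bound, by monotone convergence as $N\to\infty$.

For the last assertion take $N=4^n$. The difference $k^*-N$ is at most the value of $k^*$ for the shifted sequence $\eta_N,\eta_{N+1},\dots$, and that value is independent of the event $\{k^*>N\}$. By Markov's inequality,
$$\mathbb E\,(k^*-N)^+\le\mathbb P(k^*>N)\,\mathbb E\,k^*\le(\mathbb E\,k^*)^2/N<1.$$
So $\mathbb E\min\{k^*,N\}\ge2^n-2$. □

**Remark 5.1.** Both defects of MCHS come from the factor $\tau_k$. If $\tau_k$ is replaced by $1$, then (2.4) gives descent and the proof of Theorem 3.1(ii) gives convergence, for every $\sigma_2$. The step also becomes continuous at $\eta_k=0$, so $k_\varepsilon\le n$ on each strictly convex quadratic once $\sigma$ is small. The latter bound holds for MCPRP too, for the same reason.

## 6. Conclusion

We have found the exact overshoot limits for descent and for global convergence of the MCLS, MCHS and MCPRP methods. The results of [10] extend to $\sigma_2=3/2$ for MCPRP and to $(1-\varsigma)\sigma_2\le1$ for MCLS, and no further. For MCHS they fail on a smooth convex function as soon as $\sigma_2>1$.

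On quadratics, vanishingly small errors of random sign raise the worst-case cost of MCHS from $n$ to $2^n-1$ expected iterations. This bound concerns very accurate line searches on ill-conditioned problems, with all other operations exact. It does not cover the value $\sigma=0.1$ used in the experiments of [10], and the expected cost at such a fixed tolerance is left open.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math., 11 (1959) 1–16.

[2] C. de Boor, E. B. Saff, Finite sequences of orthogonal polynomials connected by a Jacobi matrix, Linear Algebra Appl., 75 (1986) 43–55.

[3] M. J. Colbrook, G. Stepaniants, A. Townsend, A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics, arXiv:2609.04659 (2026).

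[4] Y. H. Dai, Y. Yuan, Convergence properties of the Fletcher–Reeves method, IMA J. Numer. Anal., 16 (1996) 155–164.

[5] Y. H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM J. Optim., 10 (1999) 177–182.

[6] Y. H. Dai, Y. Yuan, A three-parameter family of nonlinear conjugate gradient methods, Math. Comp., 70 (2001) 1155–1167.

[7] V. Faber, J. Liesen, P. Tichý, On the Forsythe conjecture, BIT Numer. Math., 63 (2023), arXiv:2209.14579.

[8] G. E. Forsythe, On the asymptotic directions of the s-dimensional optimum gradient method, Numer. Math., 11 (1968) 57–76.

[9] V. Klee, G. J. Minty, How good is the simplex algorithm?, in Inequalities III, Academic Press, 1972, 159–175.

[10] A. E. Mehamdia, Y. Chaib, Some improved nonlinear conjugate gradient methods and application to non-parametric estimation, Filomat, 39:26 (2025) 9213–9234.

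[11] L. Pronzato, H. P. Wynn, A. Zhigljavsky, A dynamical-system analysis of the optimum s-gradient algorithm, in Optimal Design and Related Areas in Optimization and Statistics, Springer, 2009, 39–80.

[12] E. Vecharynski, J. Langou, Any decreasing cycle-convergence curve is possible for restarted GMRES, arXiv:0907.3573 (2009).

[13] G. Zoutendijk, Nonlinear programming, computational methods, in Integer and Nonlinear Programming, North-Holland, 1970, 37–86.
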